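# ON MINIMAX SHRINKAGE TOWARDS A BLACK-BOX ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Let $X\sim N_p(\theta,I)$, with squared error loss and $p$ large. Let $\hat\theta_0$ be a Borel estimator of $\theta$ about which nothing is known, but which may be evaluated at $B$ points of our choice. We look for a rule that is exactly minimax whatever $\hat\theta_0$ is, and whose risk exceeds that of $\hat\theta_0$ as little as possible on a ball $\|\theta\|\le p^K$, where $K\ge1$ is fixed. We show that the smallest worst-case excess is*

$$p^{(B+2)/(2B+2)},$$

*up to fixed powers of $\log p$ and uniformly in $B$. The upper bound is attained by evaluating $\hat\theta_0$ at $B$ noisy copies of $X$ chosen in advance. The lower bound allows the points to be chosen sequentially. If $\hat\theta_0$ is evaluated only at $X$, the excess is asymptotic to $p$. It falls to $\sqrt p$, up to powers of $\log p$, exactly when $B$ is at least of order $\log p/\log\log p$.*

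AMS subject classifications: 62 C 20, 62 J 07, 62 F 15

Key words: minimaxity, shrinkage estimators, Bayes estimators, oracle inequalities, query complexity

## 1. Introduction

We observe

$$X=\theta+Z,\qquad Z\sim N_p(0,I), \tag{1.1}$$

and judge an estimator $d$ of $\theta\in\mathbf R^p$, possibly randomized, by its risk

$$R(\theta,d)=E_\theta\|d-\theta\|^2. \tag{1.2}$$

The estimator $d$ is minimax when $R(\theta,d)\le p$ for all $\theta$. For $p\ge3$ there are many such estimators (James and Stein (1961), Stein (1981)), and they improve on $X$ in different regions. The problem of choosing one that reflects outside knowledge was studied by Berger (1982), in the spirit of Hodges and Lehmann (1952). George (1986) and Bhagwat, Strawderman and George (2026) obtain minimax estimators that shrink towards several prescribed targets.

Sengupta (1991) proposed that the outside knowledge be expressed through another estimator $\hat\theta_0$, called the pivot, and that $X$ be moved towards $\hat\theta_0(X)$. He proved minimaxity under semidefiniteness and trace conditions on the Jacobian of the pivot, imposed at every point. His aim was an estimator that is never worse than $X$ and is good wherever the pivot is good.

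We pursue this aim with no condition on the pivot. It may be discontinuous, it may have infinite risk, and it may be available only as a program. An evaluation of $\hat\theta_0$ at one point will be termed a *call*. Each call may mean refitting a large model, so the natural question is how much of the performance of the pivot a minimax rule can keep with $B$ calls.

On balls of radius $p^K$, $K\ge1$, the worst-case excess risk is as follows, up to logarithmic factors.

| Calls allowed | only at $X$ | 1 | 2 | 3 | $B$ | $\log p$ or more |
|---|---|---|---|---|---|---|
| Excess risk | $p$ | $p^{3/4}$ | $p^{2/3}$ | $p^{5/8}$ | $p^{(B+2)/(2B+2)}$ | $p^{1/2}$ |

The exponent has a simple explanation. Suppose we add noise of variance $\tau$ to $X$ before making a call. The added noise lets us verify any reduction in loss that exceeds about $1/\tau$. It also moves the law of the input by about $\tau\sqrt p$ in total variation, and this fraction of the reduction may be lost. If we tolerate an excess $\Delta$, one call therefore serves reductions between $1/\tau$ and $\Delta/(\tau\sqrt p)$. For $B$ such intervals to cover $[\Delta,p]$ we need $(\Delta/\sqrt p)^B\ge p/\Delta$.

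Two things have to be proved. The calls must be combined without losing anything where the intervals meet, although the reductions are known only approximately. It must also be shown that no other placement of the calls does better.

Several earlier lines of work are related. Oracle inequalities for estimators computed from the same data are known for projections (Leung and Barron (2006)), affine estimators (Dalalyan and Salmon (2012), Bellec (2018)) and Lipschitz estimators (Bellec and Zhang (2021)). Trippe, Deshpande and Broderick (2021) leave a default estimate only when a confidence bound favours the alternative, and give such bounds for affine and some particular nonlinear estimators.

The splitting of a normal vector by added noise appears in Nemirovski (2000). Tian (2020) and Oliveira, Lei and Tibshirani (2021) use it to estimate risk at an increased noise level; see also Ramani, Blu and Unser (2008). For binary channels, Ordentlich (2020) smooths two given denoisers by a little added noise and chooses between them by estimated loss. We use these ideas. We also use the gain from averaging under a strongly convex loss, as in Dai, Rigollet and Zhang (2012). These papers do not give exact minimaxity for every pivot, nor lower bounds in terms of the number of calls.

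Section 2 describes the estimator and states its risk bound, which is proved in the appendix. Two examples follow in Section 2.1. In Section 3 we define the optimality criterion and prove the matching lower bounds. The variance is known throughout. The letters $c,C$ denote positive absolute constants that may change from line to line, and $p$ is assumed to exceed an absolute constant $p_0$.

## 2. Shrinking towards a black box

For $z,v\in\mathbf R^p$ put

$$g_z(v)=2\langle z,v\rangle-\|v\|^2=\|z\|^2-\|z-v\|^2 .$$

The loss of $X-v$ is $\|Z\|^2-g_Z(v)$, so we refer to $g_Z(v)$ as the *gain* of $v$.

Fix a radius $\rho\ge p$ and an integer $B$ with $1\le B\le\frac12\log_2p-1$. Let

$$L=\log\rho,\qquad r=p^{1/(2B+2)}\ge2,\qquad \tau_j=p^{-1/2}r^{-j},\qquad \epsilon_j^2=800L/\tau_j .$$

**The calls.** Let $(W_t)$ be a standard Brownian motion in $\mathbf R^p$, independent of $X$. For $1\le j\le B$ put

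$$Y_j=X+W_{\tau_j},\qquad D_j=Y_j-\hat\theta_0(Y_j),\qquad T_j=W_{\tau_j}/\tau_j. \tag{2.1}$$

Let $P_j$ be the orthogonal projection onto the span of $D_1,\dots,D_j$, and let $V$ be the range of $P_B$. The set

$$\mathcal C=\{z\in V:\ \|z\|\le\rho,\ \ \|P_j(z-T_j)\|\le\epsilon_j/2\ \text{ for }1\le j\le B\} \tag{2.2}$$

will be seen to contain $P_BZ$ with high probability, whatever the pivot.

**Dividing the gain among the calls.** Put

$$k=\lceil20L\rceil,\qquad \gamma=\frac1{1152\,kB^3},\qquad s_{j-1}=\frac{\epsilon_j^2}{\gamma}\quad(1\le j\le B),$$

and

$$f(t)=\begin{cases}1,&t\le0,\\ 1-t^k/2,&0\le t\le1,\\ 1/(2t),&t\ge1.\end{cases}$$

Let $F_j(t)=\int_0^tf(x/s_j)\,dx$ for $0\le j<B$. Let $F_{-1}=0$ and $F_B(t)=t$, and define

$$H_j=F_j-F_{j-1}\qquad(0\le j\le B). \tag{2.3}$$

Each $F_j$ is concave. The $H_j$ are nondecreasing and 1-Lipschitz, and their sum is the identity. For $j\ge1$, $H_j$ vanishes on $(-\infty,0]$. One may think of $H_j(t)$ as the part of a gain $t$ for which call $j$ is responsible, and of $H_0(t)$ as the part that is given up. Set

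$$\Psi(z)=\sum_{j=1}^BH_j\big(g_z(D_j)\big). \tag{2.4}$$

Since $g_z(D_j)\le\|z\|^2$, we have $0\le\Psi(z)\le\|z\|^2$.

**The estimator.** Let $\hat v=0$ if $\mathcal C$ is empty. Otherwise let $\hat v$ maximize

$$\min_{z\in\mathcal C}\{g_z(v)-\Psi(z)\}\qquad\text{over } v\in V,\ \|v\|\le\rho. \tag{2.5}$$

This is a problem in at most $B$ dimensions. The objective is Borel in the data, and continuous and strongly concave in $v$. Hence $\hat v$ is unique and measurable. Finally, let

$$d_*=X-\Big(1-\frac1p\Big)\hat v\,1\{\|X\|\le2\rho\}-\frac1p\,\frac{p-2}{\|X\|^2}X. \tag{2.6}$$

**Theorem 2.1.** *Let $p\ge p_0$, $\rho\ge p$ and $1\le B\le\frac12\log_2p-1$. For every Borel map $\hat\theta_0:\mathbf R^p\to\mathbf R^p$ the following hold.*

*a) $R(\theta,d_*)<p$ for all $\theta\in\mathbf R^p$. In particular $d_*$ is minimax.*

*b) For $\|\theta\|\le\rho$,*

$$R(\theta,d_*)\le E_\theta\min\big\{\|X-\theta\|^2,\|\hat\theta_0(X)-\theta\|^2\big\}+CB^4(\log\rho)^2(\log p)\,p^{(B+2)/(2B+2)}. \tag{2.7}$$

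**Remark 1.** The minimum in (2.7) is inside the expectation. Thus $d_*$ is compared with an oracle who knows, for each sample, which of the two estimates is closer to $\theta$. The oracle evaluates the pivot at $X$ itself, with no added noise.

**Remark 2.** The points $Y_j$ do not depend on the answers, so the calls can be made in parallel. By Jensen's inequality the theorem also holds for the nonrandomized estimator $E(d_*\mid X)$, though that estimator is no longer computed from $B$ calls.

### 2.1. Some examples

**Example 1.** For one call there is a variant in closed form. Suppose $\rho\ge p$ and $L\le\sqrt p$. Take $\tau=L^{1/2}p^{-3/4}$ and $\epsilon^2=800L/\tau$, and define $Y,D,T$ as in (2.1). Let $u=D/\|D\|$, with $u=0$ if $D=0$. In (2.6) use

$$\hat v=\min\big\{\rho,\ (\langle u,T\rangle-\epsilon/2)_+\big\}\,u. \tag{2.8}$$

Suppose $|\langle u,T-Z\rangle|\le\epsilon/2$ and $\|Z\|\le\rho$. Then the coefficient of $u$ lies between $(\langle u,Z\rangle-\epsilon)_+$ and $\langle u,Z\rangle_+$. Consequently

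$$g_Z(\hat v)\ge\big(\langle u,Z\rangle_+^2-\epsilon^2\big)_+\ge\big(g_Z(D)-\epsilon^2\big)_+ .$$

Apply Steps 1 to 3 of the appendix with $H(t)=(t-\epsilon^2)_+$. They show that the estimator is minimax for every pivot, and that (2.7) holds with remainder $Cp^{3/4}(\log\rho)^{1/2}$.

**Example 2.** Let $\pi$ be a prior with $\int\|\theta\|^2d\pi\le\rho^2/p$, and take its posterior mean $\hat\theta_\pi$ as the pivot. Then $\pi(\|\theta\|>\rho)\le1/p$. Using (b) inside the ball and (a) outside it, we obtain

$$\int R(\theta,d_*)\,d\pi\le\int R(\theta,\hat\theta_\pi)\,d\pi+CB^4(\log\rho)^2(\log p)\,p^{(B+2)/(2B+2)}.$$

Sengupta (1991, Section 3.1) asked for the minimax estimator of least Bayes risk. He treated a particular class of estimators, under a concavity condition on the log marginal density. The estimator $d_*$ is within the displayed remainder of the optimum among all minimax estimators. It needs only the moment bound and $B$ evaluations of the posterior mean.

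## 3. The price of minimaxity

A *rule with $B$ calls* observes $X$ and an independent random seed $\omega$. It chooses points $y_1,\dots,y_B$ one after another and receives the values $\hat\theta_0(y_b)$. Each point, and the final estimate $d$, is a Borel function of everything seen so far. The points may lie anywhere in $\mathbf R^p$, and computation is unrestricted. The rule has no other access to the pivot.

**Definition 3.1.** A rule is *safe* if its estimate is minimax for every Borel pivot. Its *price* is

$$\sup_{\hat\theta_0}\ \sup_{\|\theta\|\le\rho}\ \{R(\theta,d)-R(\theta,\hat\theta_0)\}.$$

We write $\Delta_B(\rho)$ for the infimum of the price over safe rules with at most $B$ calls.

**Theorem 3.1.** *Let $p\ge p_0$, $K\ge1$ and $p\le\rho\le p^K$. For every integer $B\ge0$,*

$$c\,(\log p)^{-5}\,p^{(B+2)/(2B+2)}\ \le\ \Delta_B(\rho)\ \le\ CK^2(\log p)^7\,p^{(B+2)/(2B+2)}. \tag{3.1}$$

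*Consequently, for fixed $K$ and a sequence $B=B(p)$, we have $\Delta_B(\rho)\le\sqrt p\,(\log p)^{O(1)}$ if and only if $\liminf B\log\log p/\log p>0$.*

The lower bound rests on three propositions, which share the following setting. Let $\theta\sim N_p(0,\frac p4I)$, and put

$$\kappa=\frac p{p+4},\qquad \zeta=\frac{\kappa X-\theta}{\sqrt\kappa}.$$

Then $\zeta\sim N_p(0,I)$, independently of $X$. Write the estimate as $d=\kappa X-\sqrt\kappa\,v$. Its loss is $\kappa\{\|\zeta\|^2-g_\zeta(v)\}$.

We shall draw the pivot at random, jointly with $\theta$ but independently of $(Z,\omega)$. This is legitimate because safety and price concern every pair $(\theta,\hat\theta_0)$. A safe rule has expected loss at most $p$, which means

$$E\,g_\zeta(v)\ge-4. \tag{3.2}$$

Moreover $P(\|\theta\|>p)=P(\chi^2_p>4p)\le e^{-p/2}$. The excess risk of a safe rule never exceeds $p$, and its price is nonnegative. So for $\rho\ge p$,

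$$\text{price}\ \ge\ E\|d-\theta\|^2-E\|\hat\theta_0(X)-\theta\|^2-1. \tag{3.3}$$

The first proposition shows that an estimator of Sengupta's form, with a fixed shrinkage function, cannot dispense with conditions on the pivot.

**Proposition 3.1.** *Let $\rho\ge p$. A safe rule that calls the pivot only at $X$ has price at least $p-4\sqrt p-5$.*

*Proof.* Compare the constant pivot $y\mapsto\theta$ with the pivot $y\mapsto\kappa y-\sqrt\kappa N$, where $N\sim N_p(0,I)$ is independent of everything else. The pair $(X,\hat\theta_0(X))$ has the same law in both cases, and hence so does $v$.

With the second pivot, $v$ is independent of $\zeta$, so (3.2) gives $E\|v\|^2\le4$. With the first pivot the expected loss of the rule is therefore at least $\kappa(\sqrt p-2)^2\ge p-4\sqrt p-4$. The pivot itself has loss zero. Now apply (3.3). ∎

### 3.1. A lower bound for few calls

**Proposition 3.2.** *Let $p\ge p_0$, $\rho\ge p$ and $1\le B\le\log p$. Then*

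$$\Delta_B(\rho)\ge cB^{-4}p^{(B+2)/(2B+2)}-C\sqrt p\log p. \tag{3.4}$$

*Proof.* Fix a safe rule and let $r=p^{1/(2B+2)}$. We may assume that the rule makes exactly $B$ calls, at distinct points. Indeed, an omitted or repeated call can be replaced by a new one whose answer is ignored. The *displacement* of a call at $y$ is $U=\sqrt\kappa(y-X)$.

*A neglected scale.* The *passive* calls are those the rule makes if every call $y$ is answered by $\kappa y$. They depend only on $(X,\omega)$. The $B+1$ intervals $(r^i,r^{i+1}]$, $0\le i\le B$, are disjoint. So we can choose $i$ such that the expected number $\bar n$ of passive calls with $\|U\|^2\in(r^i,r^{i+1}]$ satisfies

$$\bar n\le B/(B+1).$$

Say that a call is *near* if $\|U\|^2\le r^i$, *far* if $\|U\|^2>r^{i+1}$, and *intermediate* otherwise. Put

$$\lambda=\tfrac12r^{-i},\qquad s=\lambda p,\qquad h=\tfrac14r^{i+1},\qquad\alpha=\frac1{2B^2(B+1)},$$

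$$q_0=P(\chi_p^2\le p),\qquad q_1=P(p<\chi_p^2\le p+h).$$

The $\chi^2_p$ density is at most $C/\sqrt p$ everywhere. It is at least $c/\sqrt p$ on $[p,p+\sqrt p]$, and it decreases on $[p,\infty)$. Since $h\le\sqrt p$,

$$sq_1\ge c\,r\sqrt p. \tag{3.5}$$

*Two pivots.* Let $N\sim N_p(0,I)$ be independent of everything else, and define

$$\zeta(y)=\frac{\kappa y-\theta}{\sqrt\kappa},\qquad S(y)=\lambda\zeta(y)+\sqrt{\lambda(1-\lambda)}\,N,\qquad \xi(y)=\sqrt{1-\lambda}\,\zeta(y)-\sqrt\lambda\,N .$$

These functions depend only on $(\theta,N)$. Write $S=S(X)$ and $\xi=\xi(X)$. Then $X,S,\xi$ are independent, $S\sim N_p(0,\lambda I)$, $\xi\sim N_p(0,I)$, and

$$\zeta=S+\sqrt{1-\lambda}\,\xi,\qquad S(y)=S+\lambda U,\qquad \xi(y)=\xi+\sqrt{1-\lambda}\,U .$$

Toss an independent coin, with probability $\alpha$ of heads, for each point that is called. The point $y$ is *active* in two cases:

- $\|\xi(y)\|^2\le p$;
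- $p<\|\xi(y)\|^2\le p+h$ and its coin shows heads.

Both pivots answer $\kappa y-\sqrt\kappa\,a(y)$, with $a(y)=0$ at inactive points. At an active point the *good* pivot has $a(y)=S(y)$. The *bad* pivot instead draws $a(y)$ independently from $N_p(0,\lambda I)$. We write $E_1$ for expectation with the good pivot and $E_0$ for expectation with the bad one. The expected gain of the good pivot is

$$E_1g_\zeta(a(X))=s(q_0+\alpha q_1). \tag{3.6}$$

To obtain genuine Borel pivots, attach the coins and the bad answers to the cubes of a grid of mesh $\delta$. This does not change (3.6). On the event that the $B$ calls fall in different cubes, it does not change the law of the experiment either. The calls are distinct, so the indicator of that event tends to 1 as $\delta\to0$. By Fatou's lemma, the expected loss of the rule in the experiment described above is at most the lower limit of its expected losses with grids. Hence (3.2) and (3.3) apply to that experiment.

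*What the rule can learn about $\xi$.* Let $\mathcal T$ consist of $X$, $\omega$, the answers, and the $B$ indicators of activity. Put $m=\sqrt{1-\lambda}\,E(\xi\mid\mathcal T)$. With either pivot,

$$E\|m\|^2\le2B. \tag{3.7}$$

To see this, condition on $(X,\omega,S)$ and on the list of independent draws used by the bad pivot. These are independent of $\xi$, and given them $\mathcal T$ is determined by the $B$ indicators. For an event of probability $q$, the normal moment generating function and Jensen's inequality show that the conditional mean of $\xi$ has squared norm at most $2\log(1/q)$. Averaging over at most $2^B$ events gives at most $2B\log2$. A further application of Jensen's inequality gives (3.7).

With the bad pivot, $S$ is independent of $\mathcal T$, so $E_0(\zeta\mid\mathcal T)=m$. By (3.2),

$$-4\le E_0\{2\langle m,v\rangle-\|v\|^2\}\le2E_0\|m\|^2-\tfrac12E_0\|v\|^2,$$

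and thus

$$E_0\|v\|^2\le16B. \tag{3.8}$$

*A single near answer cannot be used.* Let $\mathcal H$ be the event that some call is active. Let $\mathcal A\subset\mathcal H$ be the event that exactly one call is active and that this call is near.

The first active call is one of the passive calls. Its index and its displacement $U$ are determined by $X,\omega,\xi$ and the coins. Given these, its answer $a$ is $N_p(\lambda U,\lambda I)$ with the good pivot and $N_p(0,\lambda I)$ with the bad pivot. Whether $\mathcal A$ occurs, and the value of $v$ on $\mathcal A$, are the same functions of these variables and of $a$ in both cases.

The likelihood ratio for $a$ is $\Lambda=\exp(\langle a,U\rangle-\lambda\|U\|^2/2)$. For a near call $\lambda\|U\|^2\le\frac12$. So the conditional $E_0$-expectation of $\Lambda^2\|a-\lambda U\|^2$ is

$$e^{\lambda\|U\|^2}\big(s+\lambda^2\|U\|^2\big)\le2(s+1).$$

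With the good pivot $S=a-\lambda U$. The Cauchy–Schwarz inequality and (3.8) therefore give

$$E_1[\langle S,v\rangle;\mathcal A]=E_0[\Lambda\langle a-\lambda U,v\rangle;\mathcal A]\le C\sqrt{pB}. \tag{3.9}$$

*The other answers are too rare.* We claim that with the good pivot

$$P(\mathcal H\setminus\mathcal A\mid S)\le q_0+\alpha q_1(\bar n+B^2\alpha)+C\frac{\log p}{\sqrt p}. \tag{3.10}$$

Condition on $(X,\omega,S)$. List the passive calls. For each $b$, add the calls the rule would make if call $b$ were active and all the others inactive. The list has at most $B^2$ members, and it is independent of $\xi$ and of the coins. It contains every actual call up to and including the second active one.

Let $w=4\log p$. Outside an event of probability at most $2B^2p^{-2}$, every listed displacement satisfies $\langle\xi,U\rangle^2\le w\|U\|^2$. Since $\lambda\le\frac12$, this implies

$$\|\xi+\sqrt{1-\lambda}\,U\|^2\ge\|\xi\|^2+\tfrac14\|U\|^2-2w .$$

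There are now three cases.

1. The event $\|\xi\|^2\le p+2w$ has probability at most $q_0+Cw/\sqrt p$.
2. If $\|\xi\|^2>p+h+2w$, no call is active.
3. The remaining range of $\|\xi\|^2$ has probability at most $q_1$. In this range a listed call can be active only if it is not far and its coin shows heads. So $\mathcal H\setminus\mathcal A$ requires heads at an intermediate passive call, or two heads among the $B$ coins.

Averaging over $(X,\omega)$ proves (3.10).

*Conclusion.* With the good pivot, any active answer reveals $S$. On $\mathcal H^c$ the record $\mathcal T$ does not involve $S$, and $\mathcal H$ itself does not depend on $S$. Therefore $E_1(\zeta\mid\mathcal T)=S1_{\mathcal H}+m$.

The conditional expected gain of $v$ is always at most $\|S1_{\mathcal H}+m\|^2$. On $\mathcal A$ it is also at most $2\langle S,v\rangle+\|m\|^2$. By (3.7), (3.9) and (3.10),

$$\begin{aligned}E_1g_\zeta(v)&\le E_1[\|S\|^2;\mathcal H\setminus\mathcal A]+2E_1\|S\|\|m\|+E_1\|m\|^2+2E_1[\langle S,v\rangle;\mathcal A]\\&\le sq_0+s\alpha q_1(\bar n+B^2\alpha)+C\sqrt p\log p .\end{aligned}$$

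Subtract this from (3.6), and note that $1-\bar n-B^2\alpha\ge1/(2B+2)$. By (3.3) the price is at least

$$\frac{\kappa\,sq_1}{4B^2(B+1)^2}-C\sqrt p\log p .$$

Together with (3.5), this proves (3.4). ∎

### 3.2. A lower bound for any number of calls

The next argument uses a random code at the capacity of the normal channel, with the normal approximation to the information density. Both devices are standard in information theory; see Polyanskiy, Poor and Verdú (2010).

**Proposition 3.3.** *Let $p\ge p_0$ and $\rho\ge p$. Then $\Delta_B(\rho)\ge c\sqrt p$ for every $B$.*

*Proof.* Draw $\vartheta_1,\dots,\vartheta_n$ independently from the prior, where $n=\lceil(1+p/4)^{p/2}\rceil$. In experiment 0, $\theta$ is a further independent draw. In experiment 1, $\theta=\vartheta_J$ with $J$ uniform. In both experiments the pivot is the posterior mean for the uniform prior on these points. We may reveal the points to the rule.

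Let $z_j=(\kappa X-\vartheta_j)/\sqrt\kappa$. Let $\ell_j$ be the $N_p(\vartheta_j,I)$ density at $X$ divided by the marginal density of $X$. The likelihood ratio of $(X,\vartheta_1,\dots,\vartheta_n)$ is $\Lambda=n^{-1}\sum\ell_j$. In experiment 1 the posterior mean of $\zeta$ is $\mu=\sum\ell_jz_j/\sum\ell_j$, and the expected excess loss of the rule is $\kappa E_1\|v-\mu\|^2$. In experiment 0, (3.2) gives $E_0\|v\|^2\le4$.

In experiment 1,

$$\log\ell_J=\frac p2\log\Big(1+\frac p4\Big)+\frac12\Big(\frac{\|X\|^2}{1+p/4}-\|Z\|^2\Big).$$

The last term is a sum of $p$ independent, identically distributed, centred variables with variance $\kappa$ and bounded third absolute moment. By the Berry–Esseen theorem there is an absolute constant $C_1$ such that

$$P\big(40\le\ell_J/n\le C_1,\ \|z_J\|\ge\sqrt p/2\big)\ge c/\sqrt p .$$

Here we have also used that $z_J=\zeta$ fails the norm condition with exponentially small probability.

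Given $(X,J,\vartheta_J)$, the variable $n^{-1}\sum_{j\ne J}\ell_j(1+\|z_j\|/\sqrt p)$ has mean at most 2. It is therefore at most 4 with conditional probability at least $\frac12$. When all these events occur, $\Lambda\le C_1+4$ and $\|\mu\|\ge\frac{20-4}{44}\sqrt p$. Hence

$$E_1\|v-\mu\|^2\ge\tfrac12E_1[\|\mu\|^2;\Lambda\le C_1+4]-(C_1+4)E_0\|v\|^2\ge c\sqrt p-C .$$

The result follows from (3.3). ∎

*Proof of Theorem 3.1.* For $B=0$, use $d=X$ and Proposition 3.1. Now let $B\ge1$ and $r=p^{1/(2B+2)}$.

Put $B_0=\lfloor\frac12\log_2p\rfloor-1$. For $B\le B_0$ the upper bound follows from Theorem 2.1. For $B>B_0$, use only $B_0$ calls and note that $p^{1/(2B_0+2)}\le4$.

If $r\ge C_2(\log p)^5$ with $C_2$ large enough, then $B\le\log p$, and (3.4) gives $\Delta_B(\rho)\ge cr\sqrt p/(\log p)^4$. Otherwise Proposition 3.3 gives $\Delta_B(\rho)\ge cr\sqrt p/(\log p)^5$. The final assertion of the theorem restates the condition $r\le(\log p)^{O(1)}$. ∎

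### 3.3. Concluding remarks

The rule $d_*$ chooses its calls in advance, while the lower bounds allow sequential choice. Sequential choice can therefore improve the price by at most logarithmic factors. For fixed $B\ge1$ and fixed $K$, (2.7) and (3.4) differ by a factor of order $(\log p)^3$. We have not determined the exact logarithmic factor.

The constants in Section 2 were chosen for ease of proof and are too large for use in moderate dimensions. The lower bounds assume $\rho\ge p$. On much smaller balls, ordinary James–Stein shrinkage can pay for mistakes about the pivot, and the price may be lower. Unknown variance has not been treated.

## APPENDIX

The main step is a deterministic lemma. It says that the shares of the gain assigned to the different calls can all be collected at once, although $z$ is known only to lie in $\mathcal C$.

**Lemma A.1.** *If $\mathcal C$ is nonempty, then for all $z\in\mathcal C$,*

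$$g_z(\hat v)\ge\Psi(z)-\eta,\qquad\text{where }\ \eta=B\epsilon_B^2\,2^{-k}.$$

*Proof.* Let $\nu$ range over the probability measures on the compact set $\mathcal C$. The function $\int\{g_z(v)-\Psi(z)\}\,d\nu$ is continuous, concave in $v$ and affine in $\nu$, and both variables range over compact convex sets. So the maximum and minimum can be exchanged (Sion (1958)).

Fix $\nu$. Write $E$ for integration with respect to it, and put $\bar z=Ez$ and $M=\|\bar z\|^2$. The choice $v=\bar z$ gives $Eg_z(v)=M$. It is therefore enough to prove

$$E\Psi(z)\le M+\eta. \tag{A.1}$$

*Curvature bounds.* For $1\le j\le B$ let

$$\beta_j(x,y)=F_{j-1}(x)+F_{j-1}'(x)y-F_{j-1}(x+y).$$

This is convex in $y$. Since $F_j$ is concave,

$$H_j(x+y)\le H_j(x)+H_j'(x)y+\beta_j(x,y). \tag{A.2}$$

We show that for $x\ge0$,

$$\beta_j(x,y)\le\frac{ky^2}{s_{j-1}+x}\qquad\text{for all }y, \tag{A.3}$$

$$\beta_j(x,y)\le\frac{ky^2}{2s_{j-1}}\big(16H_j'(x)+2^{-k}\big)\qquad\text{for }|y|\le\frac{s_{j-1}}{8k}. \tag{A.4}$$

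Put $t=x/s_{j-1}$. We have $|f'(w)|\le k/(1+w_+)$ almost everywhere, and $0\le f\le1$. Treating $|u|\le(1+t)/2$ and $|u|>(1+t)/2$ separately, we get $|f(t+u)-f(t)|\le2k|u|/(1+t)$. Integration gives (A.3).

For (A.4), the inequality $r\ge2$ yields

$$H_j'(x)\ge f(t/2)-f(t)\ge\tfrac14\min(t^k,1/t).$$

The second inequality is immediate for $t\le1$ and for $t\ge2$. On $[1,2]$ the middle expression is concave and is at least $\frac14$ at both ends.

Also $|f'(w)|\le\frac k2\min(w^{k-1},1/w)$ for almost all $w>0$, and $f'(w)=0$ for $w<0$. So on the interval $|w-t|\le1/(8k)$,

$$|f'(w)|\le\begin{cases}k2^{-k},&t\le\frac14,\\ 4kt^k,&\frac14\le t\le1,\\ k/t,&t\ge1.\end{cases}$$

In each case the bound is at most $k(16H_j'(x)+2^{-k})$. Integrating twice gives (A.4).

*The reserve gained by averaging.* Put $D_0=0$ and $P_0=0$. For $0\le j\le B$ let

$$e_j=\|D_j-\bar z\|,\qquad m_j=\min_{0\le i\le j}e_i,\qquad x_j=M-\tfrac12\min(e_j^2,M).$$

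Thus $x_j\ge M/2$ and $m_j^2\le e_0^2=M$. Define

$$A=\sum_{j=0}^B\{H_j(M)-H_j(x_j)\}=M-\sum_{j=0}^BH_j(x_j).$$

All terms of the first sum are nonnegative, and $x_i\le M-m_j^2/2$ for $i\le j$. Since $f(t)\ge1/(2+2t)$ for $t\ge0$, it follows for $0\le j<B$ that

$$A\ge F_j(M)-F_j(M-m_j^2/2)\ge\tfrac12F_j'(M)m_j^2\ge\frac{s_jm_j^2}{4(s_j+M)}. \tag{A.5}$$

*The fluctuation of each gain.* For $j\ge1$ we have $D_j=P_jD_j$. Hence

$$g_z(D_j)=M-e_j^2+a_j+c_j,$$

where

$$a_j=2\langle P_j(z-\bar z),D_j-\bar z\rangle,\qquad c_j=2\langle P_j(z-\bar z),\bar z\rangle .$$

Both $a_j$ and $c_j$ have mean zero. By (2.2), $\|P_i(z-\bar z)\|\le\epsilon_i$ for each $i$. In particular $|a_j|\le2\epsilon_je_j$.

Next write $P_j=\sum_{i=1}^j(P_i-P_{i-1})$. Since $\|(I-P_{i-1})\bar z\|\le m_{i-1}$, we obtain $|c_j|\le2\sum_{i=1}^j\epsilon_im_{i-1}$. Now $\epsilon_i^2=\gamma s_{i-1}$, so (A.5) gives

$$c_j^2\le16B^2\gamma\,(s_{j-1}+M)A. \tag{A.6}$$

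Define $y_j=0$ if $e_j\ge4\epsilon_j$, and $y_j=M-e_j^2+a_j-x_j$ otherwise. In the first case $|a_j|\le e_j^2/2$. Therefore in both cases

$$g_z(D_j)\le x_j+y_j+c_j .$$

By the monotonicity of $H_j$, (A.2), and the convexity of $\beta_j$ in its second argument,

$$EH_j(g_z(D_j))\le H_j(x_j)+\Big\{H_j'(x_j)Ey_j+\tfrac12E\beta_j(x_j,2y_j)\Big\}+\tfrac12E\beta_j(x_j,2c_j). \tag{A.7}$$

The term in braces vanishes if $e_j\ge4\epsilon_j$. Otherwise $Ey_j\le-e_j^2/2$ and $|y_j|\le6\epsilon_je_j$. Then $|2y_j|\le48\gamma s_{j-1}\le s_{j-1}/(8k)$, so (A.4) applies. As $36k\gamma\le1/32$, the term in braces is at most

$$-\tfrac12e_j^2H_j'(x_j)+36k\gamma e_j^2\big(16H_j'(x_j)+2^{-k}\big)\le\epsilon_j^22^{-k}.$$

By (A.3), (A.6) and $x_j\ge M/2$, the last term of (A.7) is at most

$$\frac{4k\,Ec_j^2}{s_{j-1}+M}\le64kB^2\gamma A\le\frac AB .$$

Summing (A.7) over $1\le j\le B$, we find

$$E\Psi(z)\le\sum_{j=1}^BH_j(x_j)+A+\eta=M-H_0(x_0)+\eta\le M+\eta .$$

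This is (A.1). ∎

**Proof of Theorem 2.1.**

*Step 1: coverage.* For $i\le j$ we have $\tau_i\ge\tau_j$, and so

$$\operatorname{Cov}(Z-T_j,\,Y_i)=I-\tau_j^{-1}\min(\tau_i,\tau_j)I=0 .$$

Thus $Z-T_j\sim N_p(0,(1+1/\tau_j)I)$ is independent of $Y_1,\dots,Y_j$, and hence of $P_j$. Let $\mathcal E$ be the event that $\|Z\|\le\rho$ and $\|P_j(Z-T_j)\|\le\epsilon_j/2$ for all $j$. The bound $P(\chi_n^2>t)\le2^{n/2}e^{-t/4}$ gives

$$P(\mathcal E^c)\le B2^{B/2}e^{-25L}+2^{p/2}e^{-\rho^2/4}\le2\rho^{-24}. \tag{A.8}$$

On $\mathcal E$ we have $P_BZ\in\mathcal C$. For $v\in V$, $g_Z(v)$ depends on $Z$ only through $P_BZ$. Also $\tau_B\ge1/p$ and $2^{-k}\le\rho^{-13}$, so $\eta\le800\rho^{-10}$. Writing $\Psi=\Psi(Z)$, Lemma A.1 gives

$$g_Z(\hat v)\ge\Psi-800\rho^{-10}\quad\text{on }\mathcal E. \tag{A.9}$$

*Step 2: exact minimaxity.* This step uses only (A.8), (A.9), $\|\hat v\|\le\rho$, $0\le\Psi\le\|Z\|^2$, and the fact that $\|Z\|\le\rho$ on $\mathcal E$. Let

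$$\Gamma=800\rho^{-10}+(\|Z\|+\rho)^21_{\mathcal E^c}.$$

Then $g_Z(\hat v)\ge\Psi1_{\mathcal E}-\Gamma$ everywhere. If $\|X\|\le2\rho$, then $\|\theta\|\le2\rho+\|Z\|$. So by (A.8) and the Cauchy–Schwarz inequality, for every $\theta$,

$$(p+\|\theta\|^2)\,E[\Gamma;\|X\|\le2\rho]\le E\big[\Gamma\{p+(2\rho+\|Z\|)^2\}\big]\le C\rho^{-8}.$$

By Stein's identity and Jensen's inequality, the James–Stein correction satisfies

$$E\,g_Z\Big(\frac{(p-2)X}{\|X\|^2}\Big)=(p-2)^2E\|X\|^{-2}\ge\frac{(p-2)^2}{p+\|\theta\|^2}.$$

The correction in (2.6) is a convex combination of two vectors, and $g_Z$ is concave. Therefore

$$p-R(\theta,d_*)\ge\Big(1-\frac1p\Big)E[\Psi;\mathcal E,\|X\|\le2\rho]+\frac{(p-2)^2/p-C\rho^{-8}}{p+\|\theta\|^2}.$$

The first term is nonnegative and the second is positive. This proves (a).

If $\|\theta\|\le\rho$, then $\mathcal E$ implies $\|X\|\le2\rho$. Since $E\Psi\le p$ and $E[\|Z\|^2;\mathcal E^c]\le1$, we get

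$$R(\theta,d_*)\le p-E\Psi+2. \tag{A.10}$$

*Step 3: removing the added noise.* Let

$$G(y)=\|y-\theta\|^2-\|\hat\theta_0(y)-\theta\|^2 .$$

Let $H$ be nondecreasing, 1-Lipschitz and zero on $(-\infty,0]$. Take $0<\tau\le p^{-1/2}$, and define $Y,D,T$ as in (2.1). We show that

$$EH(g_Z(D))\ge EH(G(X))-\tau\sqrt{2p}\,\{EH(G(X))^2\}^{1/2}-16\sqrt p. \tag{A.11}$$

Let $u$ be the direction of $D$, with $u=0$ if $D=0$. We have $G(Y)=g_{Z+W_\tau}(D)$. If either $G(Y)$ or $g_Z(D)$ is positive, then $\|D\|\le2(\|Z\|+\|W_\tau\|)$. Thus

$$|H(g_Z(D))-H(G(Y))|\le4(\|Z\|+\|W_\tau\|)\,|\langle W_\tau,u\rangle| .$$

Now $W_\tau=\frac\tau{1+\tau}\{(Y-\theta)-(Z-T)\}$, and $Z-T$ is independent of $u$. So the $L^2$ norm of $\langle W_\tau,u\rangle$ is at most $\tau\sqrt p+\sqrt\tau\le2$. The right side of the last display therefore has expectation at most $16\sqrt p$.

The chi-square divergence of the law of $Y$ from that of $X$ is

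$$(1-\tau^2)^{-p/2}-1\le2p\tau^2 .$$

By the Cauchy–Schwarz inequality, $|EH(G(Y))-EH(G(X))|\le\tau\sqrt{2p}\,\{EH(G(X))^2\}^{1/2}$. This proves (A.11).

*Step 4: summation.* For $j<B$ and $t\ge0$,

$$H_j(t)\le F_j(t)\le s_j\{1+\log(1+t/s_j)\}.$$

Since $G(X)\le\|Z\|^2$ and $s_j\ge1$, the $L^2$ norm of $H_j(G(X)_+)$ is at most $Cs_j\log p$ for $j<B$. For $j=B$ it is at most $2p$.

Apply (A.11) with $(H,\tau)=(H_j,\tau_j)$ for $1\le j\le B$. As $\sum_{j=1}^BH_j(t)=t_+-H_0(t_+)$ and $\tau_0\sqrt p=1$, we obtain

$$E\Psi\ge E\,G(X)_+-C\sqrt p\,(\log p)\sum_{j=0}^{B-1}s_j\tau_j-C\tau_Bp^{3/2}-16B\sqrt p .$$

By the choice of constants,

$$s_j\tau_j=800Lr/\gamma\le CB^3L^2r,\qquad\tau_Bp^{3/2}=r\sqrt p=p^{(B+2)/(2B+2)} .$$

Finally,

$$p-E\,G(X)_+=E\min\{\|X-\theta\|^2,\|\hat\theta_0(X)-\theta\|^2\}.$$

Substitution in (A.10) gives (b). ∎
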